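# A Proof of Convergence of the Horn–Schunck Algorithm with Warping for Large, Slowly Varying Displacements of Speckle Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Horn–Schunck (HS) method with warping is a local iteration for a nonconvex energy, and it is normally combined with an image pyramid when the displacements exceed the size of the texture. We prove that it can recover much larger displacements at a single resolution. We consider Gaussian speckle images of large width $L$ in dimension $n\ge2$, with a smooth, isotropic, rapidly decaying covariance and additive Gaussian noise. For a fixed small $\kappa>0$, the regularization weight satisfies $L^{2/3+\kappa}\le\alpha\le L^2$, and the true displacement is bounded by $L$ and has Lipschitz constant at most $L^{-\kappa}\alpha^{-1/2}$. The initial field is uniform and nearly correct at one pixel. Then, with probability tending to one, the iterations converge to the unique minimizer of the energy among fields bounded by $3L$, whatever the numbers of HS sweeps between successive warps. This minimizer is within $o(1)$ pixel of the true displacement everywhere. The speckle size is fixed, whereas the initial error may be of order $L^{2/3-3\kappa/2}$.

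**Key words.** optical flow, Horn–Schunck algorithm, warping, speckle, nonconvex optimization

**AMS subject classifications.** 68U10, 65K10, 35K57, 60G60

## 1. Introduction

The purpose of optical flow is to find the displacement field that carries one image onto another. The Horn–Schunck (HS) method [8] linearizes the conservation of intensity, adds a quadratic smoothness term, and solves the resulting system by local sweeps. Le Tarnec, Destrempes, Cloutier, and Garcia [12] proved that these sweeps converge, in any dimension, whenever the system is nonsingular. They single out speckled images with slowly varying motion as the natural field of application of the method.

Solving the linear system is not the same as finding the motion, because the linearization fails beyond the speckle size. In practice one warps the second image by the current estimate, linearizes again, and repeats [3, 13]. This is a local method for a nonconvex energy. At a pixel where the error exceeds the speckle size, the image gradient says essentially nothing about the right direction. Large displacements are therefore usually treated with a pyramid of smoothed images.

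We show that, for speckle images and small strains, the iteration reaches the global minimizer without a pyramid. It suffices that a uniform initial field be nearly correct at one pixel. The correctly matched region then spreads over the whole image. On an image of width $L$, this recovers displacements of order $L^{\beta}$ for any $\beta<2/3$. If the deformation maps the image domain into itself, the zero field is always a suitable starting point. The result is asymptotic in $L$, and we do not prove that the exponent $2/3$ is optimal.

In section 2, we define the iteration, and in section 3, we review earlier work. In section 4, we state the convergence result under three deterministic hypotheses. It is proved in section 5. In section 6, we describe the speckle model, and in section 7, we show that it satisfies the hypotheses. Appendix A constructs a barrier used in the proof. Appendix B treats exact inner solves, the choice of the initial field, and the need for the strain condition.

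## 2. Statement of the problem

Let $n\ge2$ and $\Lambda=\{0,\dots,L-1\}^n$. The first image is an array $(I_i)_{i\in\Lambda}$. The second one is a smooth function $J$ on $\mathbb R^n$, so that interpolation errors are not modeled. For $a\in\mathbb R^n$, we set
$$\ell_i(a)=\tfrac12\,(J(i+a)-I_i)^2,\qquad g_i(a)=\nabla J(i+a).$$

Let $\pi:\mathbb Z^n\to\Lambda$ be the folding map defined by the reflections in the hyperplanes $x_j\in-\frac12+L\mathbb Z$. Every quantity indexed by $\Lambda$, including $\ell_i$ and $g_i$, is extended to $\mathbb Z^n$ by composition with $\pi$. The local average of a field $u$ is
$$(Mu)_i=\sum_{k\in\{-1,0,1\}^n}\gamma_k\,u_{i+k}.$$
The weights $\gamma_k\ge0$ sum to one, depend only on $\|k\|_1$, and are positive when $\|k\|_1\in\{1,2\}$. This includes the stencil of [8], and the folding reproduces the Neumann boundary rule of [8, 12]. The nonlinear HS energy is
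$$E(u)=\sum_{i\in\Lambda}\Big\{\ell_i(u_i)+\frac\alpha2\,u_i\cdot(u-Mu)_i\Big\}.\tag{2.1}$$

A *schedule* is a map $\tau$ with $\tau(0)=0$ and $\tau(t)\in\{\tau(t-1),t\}$ for $t\ge1$. We call $t$ a *warping time* if $\tau(t)=t$. With $w=u^{\tau(t)}$, $g=g_i(w_i)$, and $\mathcal I$ the identity matrix, the iteration is
$$(\alpha\mathcal I+gg^T)\,u_i^{t+1}=\alpha(Mu^t)_i+gg^Tw_i-\nabla\ell_i(w_i).\tag{2.2}$$
This is the HS sweep [12, eq. (2.9)] for the data term linearized at $w$.

Sweeps made long after the last warp accomplish little. We thus measure progress by
$$\theta(t)=\sum_{0\le t'<t}q^{\,t'-\tau(t')},\qquad q=\frac{\alpha}{\alpha+1}.\tag{2.3}$$
This is at least the number of warping times before $t$. It is also at least $t/3$ if there are at most $\alpha$ sweeps per warp.

## 3. Previous results

The theorem of [12] concerns the schedule $\tau\equiv0$, for which the problem is linear. Brox et al. [3] derived warping as a fixed point iteration for a nonlinear energy. That derivation does not show that the iteration converges, nor which critical point it selects.

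The guarantees for large displacements that we know of use several scales. Lefébure and Cohen [11] gave conditions under which a multiscale scheme reaches a global minimum, assuming local rigidity of the deformation. Vural and Frossard [17] showed that smoothing enlarges the basin of a global translation. Buchanan et al. [4] analyzed a smoothed descent for parametric transformations. The hierarchical method of Tian and Narasimhan [15] relies on training samples, and the pyramidal recursion of [6] assumes an accurate estimator for small displacements. None of these results applies to (2.2) at a single resolution.

The idea of spreading a match from a seed is familiar in elastography and digital image correlation [5, 14]. There it is built into the algorithm, which ranks the matches and chooses the order of the pixels. The iteration (2.2) treats all pixels alike and is not told where the seed lies.

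Our proof borrows the use of expanding barriers from reaction–diffusion equations [2, 7]. The exponent $2/3$ was suggested by the collective pinning heuristic of Larkin and Ovchinnikov [9]. For $n=2$, that heuristic predicts that false matches arrest displacements larger than about $\alpha$. Together with the strain limit $\alpha^{-1/2}$, this gives $\min(\alpha,L\alpha^{-1/2})\le L^{2/3}$. The heuristic is not used in the proofs.

## 4. Statement of the main result

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its supremum over pixels. The symbol $D^j$ denotes the forward lattice differences of order $j$, and $|D^j\psi|$ is the largest of their norms. Bounds on a cube concern only the differences inside that cube. A cube of side $r$ is a lattice translate of $\{1,\dots,r\}^n$, and $\langle\cdot\rangle_Q$ is the average over the cube $Q$.

Fix $0<\kappa<1/4$ and $d=\lceil10/\kappa\rceil$. The first hypothesis concerns the true displacement $v$ and the weight $\alpha$.

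**(H1)** The map $v:[0,L-1]^n\to\mathbb R^n$ is $\varepsilon$-Lipschitz and bounded by $L$, and
$$L^{2/3+\kappa}\le\alpha\le L^2,\qquad\varepsilon\sqrt\alpha\le L^{-\kappa}.$$

The second one concerns a function $W(a)=V(|a|)$, which represents the mean cost of an error $a$.

**(H2)** For some constant $W_\infty>0$, the function $W_\infty-W$ is in the Schwartz class. Moreover, $W(0)=0$, $W>0$ elsewhere, and $\nabla^2W\le\nabla^2W(0)=\mathcal I$.

The function $V$ need not be monotone, so even the mean cost may have spurious local minima. Given real numbers $\mu_i$, let $X_i(a)$ be the vector that lists

- $\ell_i(a)-W(a-v_i)-\mu_i$ and its derivatives in $a$ of orders one and two;
- the entries of $g_i(a)g_i(a)^T-\mathcal I$.

For a field $u$, we write $X(u)$ for the field $(X_i(u_i))_i$. The last hypothesis says that these fluctuations average out.

**(H3)** The $\mu_i$ can be chosen so that
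$$|\langle X(p)\rangle_Q|+|\langle(\nabla X)(p)\rangle_Q|\le\frac{\log^3L}{r}$$
for every cube $Q$ of side $r\le L$ and every polynomial map $p$ of degree at most $d$ with $|p|\le4L$ and $|Dp|\le1/(2n)$ on $Q$.

**Theorem 4.1.** *There are positive constants $b,c,C,L_0$, depending only on $n,\kappa,W$, and the stencil, such that the following hold under (H1), (H2), and (H3) for $L\ge L_0$.*

- *The energy $E$ has a unique minimizer $u^*$ among the fields with $\|u\|\le3L$, and*
$$\|u^*-v\|\le C\varepsilon\sqrt\alpha+(\log L)^C\alpha^{-1/2}.\tag{4.1}$$
- *Let $u^0$ be a uniform field with $|u^0-v_{i_0}|\le b/2$ at some pixel $i_0\in\Lambda$. Then, for every schedule, the iterations (2.2) satisfy*
$$\|u^t-u^*\|\le\exp(-c\,\theta(t)/\alpha)\quad\text{whenever }\theta(t)\ge CL^2.\tag{4.2}$$
*In particular, $u^t\to u^*$ if there are infinitely many warping times.*

## 5. Proof of the main result

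We bound the error by a barrier whose flat bottom expands from $i_0$. The difficulty is that the barrier tolerates only a force of order $1/B$ where its height is $B$, whereas the forces due to false matches are of order one. We show that these forces cancel over large cubes, and that the cubes can be taken larger where the error is larger.

### 5.1. Notation

Constants $c,C>0$ may change from line to line. We write $A\preceq A'$, or $A=\tilde O(A')$, for $|A|\le(\log L)^CA'$. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$. All estimates are for large $L$ and are uniform in the time, the pixel, and the schedule. Set
$$\eta=\frac\kappa{10},\qquad\delta=L^{-\kappa},\qquad R^2=\frac{\alpha}{2n}\sum_k\gamma_k|k|^2,\qquad H=\frac LR.$$
From (H1),
$$cL^{1/3+\kappa/2}\le R\le L,\qquad\varepsilon R\le\delta,\qquad H\le C\alpha L^{-3\kappa/2}.\tag{5.1}$$

From (H2), we can fix $b\in(0,1)$ such that $V(r)>V(2b)$ for $r>2b$, and $\mathcal I-\nabla^2W(a)$ has operator norm at most $1/2$ for $|a|\le2b$. From (H3) with $r=1$,
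$$|\nabla X_i(a)|+|\nabla\ell_i(a)|+|\nabla^2\ell_i(a)|+|g_i(a)|\preceq1\qquad(|a|\le4L).\tag{5.2}$$

The convolution kernel $m_s$ of $M^s$ is that of a symmetric aperiodic random walk with bounded steps. Hence
$$\sum_i|D^jm_s|_i\le C_j(1+s)^{-j/2},\qquad\sum_{|i|\ge\lambda}m_s(i)\le C\exp\Big(-\frac{c\lambda^2}{1+s}\Big).\tag{5.3}$$
The first bound is classical for $j=1$ [10, section 2.4] and follows for larger $j$ by factoring $M^s$. The second one is Hoeffding's inequality.

We also use three elementary facts. First, $\|M\psi-\psi\|\le C\|D^2\psi\|$ by symmetry of the stencil. Second, for a coordinate vector $k$ and an integer $r\ge1$,
$$|\psi_{i+k}-\psi_i|\le r^{-1}|\psi_{i+rk}-\psi_i|+r\|D^2\psi\|.\tag{5.4}$$
Third, on a cube of side $r$, the Newton polynomial $p$ of degree $j$ of $\psi$ at the lowest corner satisfies
$$|D(\psi-p)|\le(nr)^j\|D^{j+1}\psi\|.\tag{5.5}$$

### 5.2. Averaging

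A field $\xi$ is *$r$-balanced* on a set $S$ if $|\langle\xi\rangle_Q|\preceq1/r'$ for each cube $Q$ that meets $S$ and whose side $r'\le r$ is a power of two. A field $u$ is *$r$-regular* on $S$ if, on each cube of side at most $r$ that meets $S$, it equals $p+\phi$, where $p$ is a polynomial of degree at most $d$ and $|D\phi|\preceq1/r$. When $S$ is omitted, it is $\mathbb Z^n$.

**Lemma 5.1.** *If $\xi$ is $r$-balanced on a cube $Q$ whose side $r'\le r$ is a power of two, then, for every $\psi$,*
$$\Big|\sum_Q\psi\,\xi\Big|\preceq\sum_Q\Big(|D\psi|+\frac{|\psi|}{r'}\Big).\tag{5.6}$$
*If $\xi$ is $r$-balanced, then, for every field $\phi$ and $j\in\{0,1\}$,*
$$|D^jM^s(\xi\phi)|_i\preceq(1+s)^{-j/2}\Big\{\Big(\frac1{\sqrt{1+s}}+\frac1r\Big)\|\phi\|+\|D\phi\|\Big\}.\tag{5.7}$$
*For $\phi=1$, it suffices that $\|\xi\|\preceq1$ and that $\xi$ be $r$-balanced within distance $\lambda$ of $i$, where $cL^\eta(r+\sqrt s)\le\lambda\le L$.*

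*Proof.* Let $\psi_\sigma$ be obtained by averaging $\psi$ on the dyadic subcubes of $Q$ of side $\sigma$. Then $\psi=\psi_{r'}+\sum_{\sigma<r'}(\psi_\sigma-\psi_{2\sigma})$. Each difference is constant on subcubes of side $\sigma$. By the Poincaré inequality, its $\ell^1$ norm is at most $C\sigma\sum_Q|D\psi|$. Summing over the $O(\log L)$ values of $\sigma$ gives (5.6).

For (5.7), partition $\mathbb Z^n$ into cubes whose side is a power of two in $(r/2,r]$, take $\psi=(D^jm_s)(i-\cdot)\,\phi$, and use (5.3). In the last statement, the cubes not contained in the ball of radius $\lambda$ carry a negligible part of the kernel. ∎

**Lemma 5.2.** *Let $R\le r\le L$. Let $u$ and $y$ be $r$-regular on $S$, with $\|u\|\le3L$, $\|Du\|\le1/(4n)$, and $\|y\|\preceq1$. Then $X(u)$ and $X(u)\otimes y$ are $r$-balanced on $S$.*

*Proof.* Enlarge a cube meeting $S$ to a cube $\hat Q$ of side $\lfloor r\rfloor$, and write $u=p+\phi$ there. For each $a$ in the convex hull of $\phi(\hat Q)$, the polynomial $p+a$ is admissible in (H3) on all subcubes of $\hat Q$.

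Let $Q\subset\hat Q$ have side $r'$, a power of two. In each dyadic subcube $Q'$ of $Q$, choose a point $j$ and set $p^{Q'}=p+\phi_j$. If $Q'$ has side $\sigma$ and parent $Q''$, then $p^{Q'}-p^{Q''}$ is a constant of size $\tilde O(\sigma/r)$. Integrating the bound (H3) for $\nabla X$ yields
$$|\langle X(p^{Q'})-X(p^{Q''})\rangle_{Q'}|\preceq\frac1\sigma\cdot\frac\sigma r=\frac1r.$$
On one-point cubes, $p^{Q'}=u$. At the top, $|\langle X(p^Q)\rangle_Q|\preceq1/r'$. Summing over the generations gives $|\langle X(u)\rangle_Q|\preceq1/r'$.

The polynomial part of $y$ has oscillation $\tilde O(1)$ on $\hat Q$. By rescaling and equivalence of norms on polynomials of degree at most $d$, we get $|Dy|\preceq1/r$ on $\hat Q$. Now apply (5.6) with $\psi=y$. ∎

### 5.3. Representation of the iterates

We extend each sequence of fields by $y^t=y^0$ for $t<0$, and set $\tau(t)=t$ there. We abbreviate $\tau(t)$ to $\tau$ when no confusion arises. Define $\mathcal Ly^t$ by
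$$y^{t+1}=qMy^t+(1-q)\,(y^{\tau}+\mathcal Ly^t).\tag{5.8}$$
For $t<0$, this gives $\mathcal Ly^t=\alpha(y^0-My^0)$, which vanishes if $y^0$ is uniform. For $t\ge0$, rearranging (2.2) gives
$$\mathcal Lu^t=-\nabla W(w-v)+\xi^t,\qquad\xi^t=\nabla W(w-v)-\nabla\ell(w)+(\mathcal I-gg^T)(u^{t+1}-w).\tag{5.9}$$

Our clock is $h_t=L^\kappa+(1-q)\theta(t)$, with $h_t=h_0$ for $t<0$. For $t\ge0$, (2.3) implies
$$h_{t+1}=qh_t+(1-q)(h_\tau+1),\qquad0\le h_{t+1}-h_t\le1-q,\qquad h_{t+1}-h_\tau\le1.\tag{5.10}$$

**Lemma 5.3.** *For each $t$, there are random times $t=T_0>T_1>\cdots$ such that, for every sequence $y$ and every $s\ge0$,*
$$y^t=\mathbb E\Big[M^sy^{T_s}+\frac1\alpha\sum_{j<s}M^j\mathcal Ly^{T_{j+1}}\Big],\qquad\mathbb E\exp(h_t-h_{T_s})\le\exp(Cs/\alpha).\tag{5.11}$$
*If $\|y^{t'}\|\le3L$ and $\|\mathcal Ly^{t'}\|\preceq1$ for all $t'<t$, then $\|D^2y^t\|\preceq1/\alpha$.*

*Proof.* Since $1-q=q/\alpha$, we have
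$$y^t=q\,(My^{t-1}+\alpha^{-1}\mathcal Ly^{t-1})+(1-q)\,y^{\tau(t-1)}.$$
Define $T_1$ as follows. With probability $q$, stop at $t-1$. Otherwise, jump to $\tau(t-1)$ and repeat the procedure from there. This gives the identity for $s=1$, and iteration gives it for all $s$.

By (5.10), $h_t-h_{T_1}\le1-q+N$, where $N$ is the number of jumps. Since $\mathbb E\exp(N)=q/(1-\mathrm e(1-q))\le\exp(C/\alpha)$, the exponential bound follows. For the last statement, take $s=L^3$ and use (5.3). ∎

### 5.4. Propagation of the correct region

We put $x=(i-i_0)/R$. The next lemma does not involve the images and is proved in Appendix A.

**Lemma 5.4.** *There are scalar fields $B^t\ge b$ and vector fields $\tilde v^t$ on $\mathbb Z^n$ with the following properties, where $\omega^t=1/B^t+h_t^{-1/2}$.*

- (B1) *$B^t=b$ if $|x|\le\sqrt{h_t}$, and $c(|x|-\sqrt{h_t})\le B^t\le C(1+|x|)$ everywhere.*
- (B2) *$|B_i^t-B_{i'}^{t'}|\le C\big(|i-i'|/R+|\sqrt{h_t}-\sqrt{h_{t'}}|\big)$.*
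- (B3) *$|\tilde v^t-v|\le C\delta B^t$ and $|\mathcal LB^t|+|\mathcal L\tilde v^t|\le C$ for all $t\in\mathbb Z$.*
- (B4) *For $t\ge0$, at the points where $B^t\le L$,*
$$|\mathcal L\tilde v^t|\le C\delta\omega^t,\qquad\mathcal LB^t+V'(B^{\tau})\ge c\,\omega^t/\log^2L.$$

Define a corrector by $\chi^0=0$ and $\chi^{t+1}=qM\chi^t+(1-q)\xi^t$, and let $e^t=u^t-\chi^t-\tilde v^t$. We will prove by induction the property
$$\mathcal P(t):\qquad\|\chi^{t'}\|\le1\quad\text{and}\quad|e^{t'}|\le B^{t'}\text{ on }\mathbb Z^n,\qquad\text{for all }t'\le t.$$
The next two lemmas are deduced from $\mathcal P(t)$ alone, so their logarithmic factors do not grow with $t$.

**Lemma 5.5.** *Assume $\mathcal P(t)$. Then, for $0\le t'\le t$, the field $\xi^{t'}$ is $R$-balanced, and*
$$\|u^{t'}-v\|\le CH,\qquad\|Du^{t'}\|=o(1),\qquad\|u^{t'+1}-u^{\tau(t')}\|+\|\mathcal Lu^{t'}\|\preceq1.$$
*Moreover, for $t'\le t''\le t+1$,*
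$$\|D^2u^{t'}\|\preceq1/\alpha,\qquad\|\chi^{t'}\|\preceq1/R,\qquad\|u^{t''}-u^{t'}\|\preceq1+h_{t''}-h_{t'}.$$

*Proof.* By (B3), $|u^{t'}-v|\le1+2B^{t'}$ for $t'\le t$. This is at most $CH$ on $\Lambda$ by (B1), and hence everywhere by reflection. In particular, $\|u^{t'}\|\le2L$.

The sequence $z=u-\chi$ satisfies $\mathcal Lz^{t'}=\chi^\tau-\nabla W(w-v)$ for $t'\ge0$, which is bounded. Lemma 5.3 gives $\|Mz^{t'}-z^{t'}\|\preceq1/\alpha$. Now
$$z^{t'+1}-z^\tau=qM(z^{t'}-z^\tau)+q(Mz^\tau-z^\tau)+(1-q)\mathcal Lz^{t'}.$$
Summing a geometric series yields $\|z^{t'}-z^\tau\|\preceq1$, and thus $\|Mu^{t'}-w\|\preceq1$. From (2.2),
$$(\alpha\mathcal I+gg^T)(u^{t'+1}-Mu^{t'})=-\nabla\ell(w)-gg^T(Mu^{t'}-w).$$
So (5.2) gives $\|u^{t'+1}-Mu^{t'}\|\preceq1/\alpha$, then $\|u^{t'+1}-w\|\preceq1$, and then $\|\mathcal Lu^{t'}\|\preceq1$. Lemma 5.3 now bounds $D^2u^{t'}$ up to time $t+1$. It follows that $\|u^{t'+1}-u^{t'}\|\preceq1/\alpha$.

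A complete block of $m$ sweeps between two warps therefore changes $u$ by $\tilde O(\min(m/\alpha,1))$. It increases $h$ by $1-q^m\ge c\min(m/\alpha,1)$. An incomplete block changes $u$ by $\tilde O(1)$. This proves the bound on $u^{t''}-u^{t'}$.

By (5.4) with $r=\lceil\sqrt{\alpha H}\rceil$ and (5.1), we have $\|Du^{t'}\|\preceq\sqrt{H/\alpha}\le CL^{-3\kappa/4}$. By (5.5) with $j=1$, the iterates up to time $t+1$ are $R$-regular. Lemma 5.2 and (5.9) show that $\xi^{t'}$ is $R$-balanced. Finally, (5.7) gives
$$\|\chi^{t'+1}\|\preceq(1-q)\sum_{s\ge0}q^s\big((1+s)^{-1/2}+R^{-1}\big)\preceq1/R.\qquad∎$$

Cancellation at the scale $R$ suffices only where the barrier is lower than about $R$. The following lemma improves it away from the correct region. For fixed $(t,i)$, consider the cylinder
$$Z(\lambda)=\{(t',i'):\ t'\le t,\ \ \alpha(h_t-h_{t'})\le\lambda^2,\ \ |i'-i|\le\lambda\}.$$
We say that $\mathcal Lu$ is $r$-balanced on a cylinder if $\mathcal Lu^{t'}$ is $r$-balanced on $\{i'\}$ for each $(t',i')$ in it.

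**Lemma 5.6.** *Assume $\mathcal P(t)$, and let $RL^{2\eta}\le\lambda\le\min(\alpha,L)$. Suppose that $t'\ge0$ and $|\nabla W(u^{\tau(t')}_{i'}-v_{i'})|\le1/L$ throughout $Z(\lambda)$. Then $\mathcal Lu$ is $\rho$-balanced on $Z(\lambda/2)$, where $\rho=\lambda L^{-2\eta}$.*

*Proof.* For $1\le k\le d+1$, set
$$\lambda_k=\lambda\Big(1-\frac{k}{2d+2}\Big),\qquad r_k=\min(RL^{(k-1)\eta},\rho).$$
We show by induction that $\mathcal Lu$ is $r_k$-balanced on $Z(\lambda_k)$. The case $k=d+1$ is the statement. Since $\rho=o(\lambda)$, all cubes involved lie in $Z(\lambda)$, where $|\mathcal Lu-\xi|\le1/L$. It is thus enough to treat $\xi$, and the case $k=1$ is Lemma 5.5.

Assume the claim for $k$. Let $(t',i')\in Z(\lambda_{k+1})$, and let $t''$ be either $t'+1$ or $\tau(t')$. Apply (5.11) at time $t''$ with $s=\lceil\lambda^2L^{-2\eta}\rceil$. This gives
$$u^{t''}=M^sU+\phi,\qquad\|U\|\le2L,\qquad\phi=\frac1\alpha\sum_{j<s}\mathbb E\,M^j\mathcal Lu^{T_{j+1}}.$$
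We have $s=o(\lambda^2)$ and $\lambda^2/\alpha\ge cL^{4\eta}$. By the exponential bound in (5.11), the times $T_1,\dots,T_s$ all belong to the time range of $Z(\lambda_k)$, except with negligible probability. So the last part of Lemma 5.1 gives, within distance $n\rho$ of $i'$,
$$|D\phi|\preceq\frac1\alpha\sum_{j<s}\Big(\frac1{1+j}+\frac1{r_k\sqrt{1+j}}\Big)\preceq\frac{\sqrt s}{\alpha r_k}\le\frac{2}{r_{k+1}}.$$
Here we used $r_k\le\sqrt s$ and $\lambda\le\alpha$.

By (5.3) and (5.5), on a cube of side at most $\rho$, the field $M^sU$ is a polynomial of degree at most $d$ plus a remainder whose differences are at most
$$CL\rho^ds^{-(d+1)/2}\le CL^{1-(d+1)\eta}/\rho\le C/\rho.$$
Hence $u^{t'+1}$ and $u^{\tau(t')}$ are $r_{k+1}$-regular on $\{i'\}$. By Lemmas 5.2 and 5.5, $\xi^{t'}$ is $r_{k+1}$-balanced there. ∎

**Lemma 5.7.** *If $u^0$ is as in Theorem 4.1, then $\mathcal P(t)$ holds for every $t\ge0$.*

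*Proof.* By (B1),
$$|u^0-v|\le b/2+\delta|x|\le b/2+L^{-\kappa/2}+C\delta B^0.\tag{5.12}$$
With (B3), this gives $\mathcal P(0)$.

Assume $\mathcal P(t)$. Lemma 5.5 gives $\|\chi^{t+1}\|\le1$. Fix $i\in\mathbb Z^n$ and write $B=B_i^{t+1}$. By (B2), both $B_i^t$ and $\beta=B_i^\tau$ equal $B+o(1)$. We must show that $|e_i^{t+1}|\le B$.

*Case 1: $B\le RL^{-\eta}$.* Put $a=\chi^\tau+\tilde v^\tau-v$. At the point $i$, we have $|a|\le C\delta B+\tilde O(1/R)=o(\beta)$ and
$$e^{t+1}=qMe^t+(1-q)\big\{e^\tau-\nabla W(e^\tau+a)+\chi^\tau-\mathcal L\tilde v^t\big\}.$$
We claim that every vector $e$ with $|e|\le\beta$ satisfies
$$|e-\nabla W(e+a)|\le\beta-V'(\beta)+C|a|/\beta^2.$$
If $\beta>4\sup|\nabla W|$ and $|e|<\beta/2$, this is the triangle inequality. Otherwise, the boundedness and decay of $\nabla^2W$ give $|\nabla W(e+a)-\nabla W(e)|\le C|a|/\beta^2$. Moreover, $r-V'(r)$ is nondecreasing and vanishes at $0$, by (H2). So $|e-\nabla W(e)|=|e|-V'(|e|)\le\beta-V'(\beta)$, which proves the claim.

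Using $|Me^t|\le MB^t$ and (5.8) for the barrier, we obtain at $i$
$$|e^{t+1}|\le B-(1-q)\big\{\mathcal LB^t+V'(\beta)-C\delta\omega^t-\tilde O(1/R)\big\}.$$
Since $1/R\le CL^{-\eta}\omega^t$, the expression in braces is positive by (B4).

*Case 2: $B>RL^{-\eta}$.* Then $B\ge L^{1/3}$. Suppose, by contradiction, that $|e_i^{t+1}|>B$. By (B3) and Lemma 5.5, $|u_i^t-v_i|\ge B/2$, and so $B\le CH$. Set $\lambda=\sqrt{\alpha B}\,L^{-\eta}$. By (5.1), $RL^{2\eta}\le\lambda\le\min(\alpha,L)$.

We first check that the error is large throughout $Z(\lambda)$. Within distance $3\sqrt{\alpha B}$ of $i$, property (B2) gives $B^t=B+O(\sqrt B)$, whence $|u^t-v|\le3B$. Applying (5.4) to $u^t$ with $r=\lceil\sqrt{\alpha B}\rceil$, we find $|D(u^t-v)|\preceq\sqrt{B/\alpha}$ within distance $\lambda$ of $i$. Thus $u^t-v$ varies by $\tilde O(BL^{-\eta})$ on this ball. In $Z(\lambda)$, we also have $h_t-h_{t'}\le BL^{-2\eta}$. Lemma 5.5 and (B2) then give
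$$|u^{t'}-v|\ge B/4,\qquad|u^{\tau(t')}-v|\ge B/4,\qquad B^{t'}=B+O(\sqrt B)\qquad\text{on }Z(\lambda).$$
By (5.12), the cylinder cannot contain the time $0$, so it contains only positive times. By (H2), $\nabla W(u^{\tau(t')}-v)$ and $V'(B^{\tau(t')})$ are negligible on it. Hence Lemma 5.6 applies, with $\rho=\sqrt{\alpha B}\,L^{-3\eta}$.

Let $\hat e=e_i^{t+1}/|e_i^{t+1}|$, and consider the scalar fields
$$y^{t'}=\hat e\cdot(u^{t'}-\tilde v^{t'})-B^{t'}.$$
We have $y^{t'}\le\|\chi^{t'}\|$ everywhere for $t'\le t$, and $y_i^{t+1}>-\|\chi^{t+1}\|$. Also, $\mathcal Ly=\hat e\cdot\mathcal Lu-G$, where $G=\hat e\cdot\mathcal L\tilde v+\mathcal LB$. By (B3) and (B4), $G$ is bounded, and $G\ge c/(B\log^2L)$ on $Z(\lambda)$.

Apply (5.11) to $y_i^{t+1}$ with $s=\lceil\rho^2\rceil$. As in Lemma 5.6, the contribution from outside $Z(\lambda/2)$ is negligible. Lemma 5.1 gives
$$y_i^{t+1}\le\tilde O(1/R)+\frac s\alpha\Big\{\tilde O(1/\rho)-\frac{c}{B\log^2L}\Big\}.$$
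By (5.1), $\rho/B\ge cL^{3\kappa/4-3\eta}\ge L^\eta$. Moreover, $s/(\alpha B)\ge L^{-6\eta}$ and $6\eta<1/3$. Therefore
$$y_i^{t+1}\le-cL^{-6\eta}/\log^2L<-\|\chi^{t+1}\|,$$
which is a contradiction. ∎

### 5.5. The minimizer and the limit

**Lemma 5.8.** *There is a field $u^*$ that satisfies (4.1), $\|Du^*\|=o(1/R)$, and*
$$\alpha(u^*-Mu^*)+\nabla\ell(u^*)=0.\tag{5.13}$$
*Moreover, $E(u)-E(u^*)\ge c\sum_{i\in\Lambda}\min(|u_i-u_i^*|^2,1)$ whenever $\|u\|\le3L$.*

*Proof.* Let $\mathcal G=(1-q)\sum_{s\ge0}q^sM^s$. Equation (5.13) says that $u^*$ is a fixed point of $\Psi(u)=\mathcal G(u-\nabla\ell(u))$. Consider the compact convex set of fields on $\Lambda$ with $\|u-v\|\le b$ and $\|Du\|\le(\log L)/R$. For $u$ in this set,
$$u-\nabla\ell(u)=v+\{u-v-\nabla W(u-v)\}+\xi.$$
The term in braces is at most $\frac12\|u-v\|$, and $\xi$ is $R$-balanced by Lemma 5.2. From (5.3) and (5.7),
$$\|\Psi(u)-v\|\le\tfrac12\|u-v\|+C\varepsilon\sqrt\alpha+\tilde O(R^{-1}),\qquad\|D\Psi(u)\|\le\varepsilon+\frac{C\|u-v\|}{R}+\tilde O(R^{-2}).$$
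Brouwer's theorem provides a fixed point, and these two inequalities give the stated bounds on it.

Now let $\|u\|\le3L$ and $\phi=u-u^*$. Let $\zeta$ be the projection onto the closed unit ball of $\mathbb R^n$, and set
$$f_i(a)=\ell_i(u_i^*+a)-\ell_i(u_i^*)-\nabla\ell_i(u_i^*)\cdot\zeta(a).$$
In the rest of the proof, sums in $i$ run over one period $(\mathbb Z/2L\mathbb Z)^n$. Put $\mathcal E(\psi,\psi')=\frac12\sum_{i,k}\gamma_k(\psi_{i+k}-\psi_i)\cdot(\psi'_{i+k}-\psi'_i)$. By (5.13),
$$2^n\big(E(u)-E(u^*)\big)=\sum_if_i(\phi_i)+\alpha\,\mathcal E(u^*,\phi-\zeta(\phi))+\frac\alpha2\,\mathcal E(\phi,\phi).\tag{5.14}$$

Let $Q$ be a cube of side $\lceil\sqrt R\rceil$, and let $j\in Q$. The field $u^*$ varies by $o(R^{-1/2})$ on $Q$. By (5.2) and (H3) for constant polynomials, $\langle X(u^*+a)\rangle_Q=o(1)$ for all $a$ on the segment from $0$ to $\phi_j$. If $|\phi_j|\le b$, the averaged Hessian of $\ell$ is thus at least $\mathcal I/4$ on this segment. If $|\phi_j|>b$, then $\langle f(\phi_j)\rangle_Q=W(\phi_j)+o(1)\ge c$. In both cases,
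$$\langle f(\phi_j)\rangle_Q\ge c|\zeta(\phi_j)|^2.$$
By (5.2), the local Lipschitz constant of $f_i$ at $a$ is $\tilde O(|\zeta(a)|)$. So, for $i,j\in Q$,
$$|f_i(\phi_i)-f_i(\phi_j)|\preceq\big(|\zeta(\phi_j)|+|\phi_i-\phi_j|\big)\,|\phi_i-\phi_j|.$$
Average over $i,j\in Q$, use the Young and Poincaré inequalities, and sum over all positions of $Q$. We obtain
$$\sum_if_i(\phi_i)\ge c\sum_i|\zeta(\phi_i)|^2-\tilde O(R)\,\mathcal E(\phi,\phi).$$

In the middle term of (5.14), an edge contributes only if $|\zeta(\phi)|=1$ at one of its ends. Since $\|Du^*\|=o(\alpha^{-1/2})$, its contribution is then at most $o(1)\,\gamma_k(1+\alpha|\phi_{i+k}-\phi_i|^2)$ in absolute value. As $\tilde O(R)=o(\alpha)$, all error terms are absorbed by the positive ones. ∎

*Proof of Theorem 4.1.* The first statement follows from Lemma 5.8.

For the second one, let $t_1$ be the first warping time with $h_{t_1}\ge nH^2$. By (5.10), it exists as soon as $\theta$ reaches $CL^2$, and $\theta(t_1)\le CL^2$. For $t\ge t_1$, we have $B^t=b$ on $\Lambda$. Lemmas 5.5 and 5.7 give $\|u^t-v\|\le2b$, and (5.4) with $r=\lceil R\rceil$ gives $\|Du^t\|\preceq1/R$.

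Let $\phi^t=u^t-u^*$. Subtract (5.13) from the iteration, and integrate $\nabla^2\ell$ along the segment from $u^*$ to $u^\tau$. For $t\ge t_1$, this gives
$$\phi^{t+1}=qM\phi^t+(1-q)\big\{A^t\phi^\tau+\Xi_1^t\phi^\tau+\Xi_2^t\phi^{t+1}\big\}.$$
Here $A^t=\mathcal I-\int_0^1\nabla^2W(u^*-v+\sigma\phi^\tau)\,d\sigma$ has operator norm at most $1/2$. The matrix fields $\Xi_1^t$ and $\Xi_2^t$ are $R$-balanced by Lemma 5.2.

Use the norm $\|\phi\|_*=\|\phi\|+\sqrt R\,\|D\phi\|$, which $M$ does not increase. Note that $\|\phi^t\|_*\le C$ for $t\ge t_1$. By (5.3) and (5.7),
$$\|M^s(A\phi)\|_*\le\frac12\Big(1+C\sqrt{\tfrac R{1+s}}\Big)\|\phi\|_*,\qquad\|M^s(\Xi\phi)\|_*\preceq\Big(1+\sqrt{\tfrac R{1+s}}\Big)\Big(\frac1{\sqrt{1+s}}+\frac1{\sqrt R}\Big)\|\phi\|_*.$$
Summed with the weights $(1-q)q^s$, the two factors give $\frac12+o(1)$ and $o(1)$, respectively. Hence, for any warping time $t_2\ge t_1$ and any $t\ge t_2$,
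$$\|\phi^t\|_*\le\big(q^{t-t_2}+\tfrac12+o(1)\big)\sup_{t'\ge t_2}\|\phi^{t'}\|_*.$$
If $h_t-h_{t_2}\ge2$, then $q^{t-t_2}\le\exp(-2)$, and the factor is at most $3/4$. The clock advances by at most one between warps, so $\|\phi^t\|\le C(3/4)^{(h_t-h_{t_1})/3}$. Since $\alpha\le L^2$, this gives (4.2) after adjusting the constants. ∎

## 6. Speckle images in dimension $n$

We model $J$ as a centered stationary Gaussian field whose covariance $K$ is a radial Schwartz function. The intensity is normalized so that $-\nabla^2K(0)=\mathcal I$. White noise blurred by a Gaussian point spread function is one example. Another is an isotropic band-pass texture with a smooth spectrum, for which the coarse levels of an ideal low-pass pyramid of $J$ are blank.

For a deterministic displacement $v$, the first image is
$$I_i=J(i+v_i)+\nu_i.\tag{6.1}$$
The noise $\nu$ is a centered Gaussian vector, independent of $J$, whose covariance matrix has operator norm at most $\sigma_0^2$. It may be white noise or an independent speckle pattern, of any fixed strength. Neither $K$ nor $\sigma_0$ depends on $L$.

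**Corollary 6.1.** *In this model, assume (H1). For $L$ large in terms of $n,\kappa,K,\sigma_0$, and the stencil, the conclusions of Theorem 4.1 hold with probability at least $1-\exp(-c\log^2L)$, simultaneously for all schedules and all initial fields allowed there. If $x\mapsto x+v(x)$ maps $[0,L-1]^n$ into itself, then $u^0=0$ is allowed.*

The first statement follows from section 7, where constants may also depend on $\sigma_0$. For the second one, $v$ has a zero by Brouwer's theorem, and $|v_{i_0}|\le\varepsilon\sqrt n\le b/2$ at the nearest pixel.

As an example, take $\alpha=L^{2/3+\kappa}$, $\varepsilon=L^{-1/3-3\kappa/2}$, and the compression $v(x)=\varepsilon(x_0-x)$ toward a point $x_0$ of the image. Starting from zero, the initial error is of order $L^{2/3-3\kappa/2}$, and the limiting error tends to zero.

## 7. Verification of the hypotheses

**Proposition 7.1.** *The function $W=K(0)-K$ satisfies (H2).*

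*Proof.* With $S\ge0$ the spectral density of $J$, we have $W(a)=\int(1-\cos(a\cdot k))S(k)\,dk$. This is positive for $a\ne0$. Also, $\nabla^2W(a)=\int kk^T\cos(a\cdot k)S(k)\,dk\le\nabla^2W(0)=\mathcal I$. ∎

**Proposition 7.2.** *Under (H1), for large $L$, the model (6.1) satisfies (H3) with probability at least $1-\exp(-c\log^2L)$.*

*Proof.* Take $\mu_i=\frac12\mathbb E\nu_i^2$, so that $X_i(a)$ is centered. Fix a cube $Q$ of side $r\le L$ and an admissible polynomial $p$. Each entry of $X_i(p_i)$ or $\nabla X_i(p_i)$ is a linear combination of boundedly many terms $A_iA_i'-\mathbb EA_iA_i'$. Each factor is either $I_{\pi(i)}$ or a derivative of $J$ of order at most three at $\pi(i)+p_i$.

The cube $Q$ splits into at most $2^n$ boxes on which $\pi$ is an isometry. On each box, the points $\pi(i)+p_i$ are $\frac12$-separated, and so are the points $\pi(i)+v_i$. Since the derivatives of $K$ decay rapidly, the Gaussian vectors $A$ and $A'$ have covariance matrices of bounded operator norm.

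Now $4\sum_QA_iA_i'=|A+A'|^2-|A-A'|^2$. Each squared norm is a sum of at most $r^n$ independent $\chi_1^2$ variables with bounded weights. Bernstein's inequality [16, section 2.8] gives
$$\mathbb P\big(|\langle AA'-\mathbb EAA'\rangle_Q|>\lambda r^{-n/2}\big)\le C\exp(-c\lambda)\qquad(\lambda\ge1).$$
Since $n\ge2$, the inequality in (H3) holds for this pair $(Q,p)$, with an extra factor $1/2$, except with probability $C\exp(-c\log^3L)$.

There are at most $L^C$ cubes modulo the period. The restrictions to $Q$ of admissible polynomials lie in a ball of radius $4L$ of a space of bounded dimension. They thus have an $L^{-2}$-net for the supremum norm consisting of at most $L^C$ admissible elements. A union bound covers all these nets.

Finally, apply the Borell–TIS inequality [1, section 2.1] on unit cubes. Except with probability $L^C\exp(-c\log^2L)$, the noise and the derivatives of $J$ of order at most four are bounded by $\log L$ within distance $4L$ of $\Lambda$. On this event, $X_i$ and $\nabla X_i$ are $C\log^2L$-Lipschitz for $|a|\le4L$. This extends the bound from the nets to all admissible polynomials. ∎

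## 8. Conclusion

For isotropic Gaussian speckle and under the strain and weight conditions (H1), the HS iteration with warping converges to the minimizer of its nonconvex energy among fields bounded by $3L$, starting from a uniform field that is nearly correct at one pixel. The limit recovers the motion to $o(1)$ pixel, for displacements whose exponent in $L$ is arbitrarily close to $2/3$. The proof gives no practical value of $L_0$. The optimality of the exponent, anisotropic speckle, and discontinuous motion remain open here.

## Appendix A

We prove Lemma 5.4.

*The profile.* We construct a smooth nondecreasing function $\Phi$ such that $\Phi=b$ on $(-\infty,0]$ and $\Phi''<V'(\Phi)$ everywhere.

Start with $\Phi(y)=b+\exp(-1/y)$ on $(0,y_0]$, where $y_0$ is so small that $\Phi<2b$ and $\Phi''<b/2\le V'(\Phi)$. Let $r_0=\Phi(y_0)$, and define $P$ on $(b,r_0]$ by $P(\Phi)=\frac12\Phi'^2$. Then $U=V-P$ satisfies $U'>0$ and $U(r_0)<V(r_0)=\min_{r\ge r_0}V(r)$.

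For $r\ge r_1$, set
$$P(r)=\tfrac12\big(W_\infty-U(r_0)\big)+1/\log r.$$
If $r_1$ is large, then $U=V-P$ again satisfies $U'>0$, and $U(r_1)>U(r_0)$. Join the two pieces of $U$ smoothly, with $U'>0$ and $U<V$. This is done by keeping $U$ below $V(r_0)$ until a neighborhood of $r_1$ on which $V>U(r_1)$.

Now $P=V-U$ is positive on $(b,\infty)$, and we continue $\Phi$ by $\Phi'=\sqrt{2P(\Phi)}$. Then $\Phi''=P'(\Phi)<V'(\Phi)$. The derivative $\Phi'$ is bounded, and bounded below by a positive constant on $[y_0,\infty)$. Also, $|\Phi''|+|\Phi'''|\le C/\Phi$, and $\Phi''=-1/(\Phi\log^2\Phi)$ for large $y$.

*The moving front.* Let $a_0=1/(1+4n(n+2))$. For $h\ge h_0$ and $z=|x|/\sqrt h\ge1$, define
$$Y(z)=a_0\big(z-1+4n(1-z^{-n-2})\big),\qquad y(h,x)=\sqrt h\,Y(z).$$
Then $Y(1)=0$ and $a_0\le Y'\le Y'(1)=1$. A direct computation gives
$$\frac{\sqrt h}{a_0}(\partial_h-\Delta)y=-\frac12-\frac{n-1}z+4n\Big\{\frac12-\frac{n+3}2z^{-n-2}+4(n+2)z^{-n-4}\Big\}\ge\frac12.$$
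Indeed, the expression in braces is at least $1/4$. Its third term dominates the second one for $z\le2$, and the second one is at most $5/32$ in size for $z\ge2$.

Set $B(h,x)=\Phi(y)$ for $z\ge1$ and $B=b$ otherwise. This function is smooth. With $\omega=1/B+h^{-1/2}$, differentiation gives
$$|\nabla B|\le C,\quad|\partial_hB|\le Ch^{-1/2},\quad|\nabla^2B|+|\nabla^3B|\le C\omega,\quad|\partial_h^2B|\le C\omega/h.\tag{A.1}$$
We claim that, where $B\le L$,
$$(\partial_h-\Delta)B+V'(B)\ge c\,\omega/\log^2L.\tag{A.2}$$
For $z\le1$, the left side is $V'(b)>0$. For $z\ge1$, it equals
$$\Phi'\,(\partial_h-\Delta)y-\Phi''|\nabla y|^2+V'(\Phi).$$
For $y$ larger than a suitable constant $y_1$, this is at least $ch^{-1/2}+a_0^2/(2B\log^2B)$, because $V'$ decays rapidly. For $0\le y\le y_1$, we have $|\nabla y|=1+O(h_0^{-1/2})$, so it is at least $V'(\Phi)-\Phi''-o(1)\ge c$. This proves (A.2).

*Discretization.* Put $B_i^t=B(h_t,(i-i_0)/R)$. Properties (B1) and (B2) follow from the construction and (A.1). For any sequence $\psi$,
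$$\mathcal L\psi^t=\frac{\psi^{t+1}-\psi^t}{1-q}+(\psi^t-\psi^\tau)-\alpha(M\psi^t-\psi^t).\tag{A.3}$$
By (5.10), $(h_{t+1}-h_t)/(1-q)+h_t-h_\tau=1$. The function $\omega$ changes by a bounded factor over unit distances in $(h,x)$. Taylor's formula and the definition of $R$ therefore give, for $t\ge0$,
$$\mathcal LB^t=(\partial_h-\Delta)B+O\big(\omega\,(R^{-1}+h_0^{-1})\big).$$
Moreover, $V'(B^\tau)-V'(B^t)=O(\omega h_0^{-1/2})$ by the decay of $V''$. With (A.2), this proves the second inequality of (B4).

*The comparison field.* Extend $v$ to $[-\frac12,L-\frac12]^n$ by nearest-point projection, and then to $\mathbb R^n$ by reflection. The function $F(x)=v(i_0+Rx)$ is $\delta$-Lipschitz. Let $F(x,\sigma)$ be its mollification at scale $\sigma$ by a fixed smooth, compactly supported kernel. Then $|F(x,\sigma)-F(x)|\le C\delta\sigma$. The first derivatives in $(x,\sigma)$ are $O(\delta)$, and the second derivatives are $O(\delta/\sigma)$.

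Set $\tilde v(h,x)=F(x,B(h,x))$ and sample it in the same way as $B$. By (A.1),
$$|\tilde v-v|\le C\delta B,\qquad|\partial_h\tilde v|+|\nabla^2\tilde v|\le C\delta\omega.$$
Together with (A.1) and (A.3), this gives (B3) and the first inequality of (B4). ∎

## Appendix B

We collect four complements to Theorem 4.1.

1. *Exact inner solves.* Let $\mathcal W_k$ be the closure of the set of fields obtained from $u^0$ after $k$ warps, each followed by at least $\alpha$ sweeps. By Lemma 5.2 and the proof of Lemma 5.5, at each such field the average of $gg^T$ over a cube of side comparable to $R$ is $\mathcal I+o(1)$. The gradients thus span $\mathbb R^n$. Under this condition, [12, Theorem 4.1] states that the sweeps converge to the unique solution of the linearized system. By continuity of each finite block, that solution belongs to $\mathcal W_{k+1}$. Hence, with exact solves, the error after $k\ge CL^2/\alpha$ warps is at most $\exp(-ck)$.

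2. *Repeated warping is needed.* By Lemma 5.5, the field moves by only $\tilde O(1)$ between two warps. A single linearization therefore cannot correct the polynomially large initial errors allowed in the theorem.

3. *Finding an initial field.* Let $Q\subset\Lambda$ be a cube of side $\lceil\sqrt R\rceil$, and let $i_0\in Q$. By (H3), $\langle\ell(a)\rangle_Q=W(a-v_{i_0})+\langle\mu\rangle_Q+o(1)$ for $|a|\le L$. Any minimizer is within $o(1)$ of $v_{i_0}$. So one block match provides an admissible $u^0$ when $v$ has no known zero.

4. *The strain condition.* The scale $\alpha^{-1/2}$ in (H1) cannot be increased by a power of $L$. Assume (5.2), let $v(x)=\varepsilon(x_0-x)$, and let $u$ be any critical point of $E$ with $\|u\|\le3L$. Iterating $u=Mu-\alpha^{-1}\nabla\ell(u)$ and using (5.3) gives $\|D^2u\|\preceq1/\alpha$. The normal difference of $u$ vanishes across the boundary. So $u$ varies by $\tilde O(1)$ along a normal segment of length $\lfloor R\rfloor$, whereas $v$ varies by $\varepsilon\lfloor R\rfloor$. Hence $\|u-v\|\ge c\,\varepsilon\sqrt\alpha-(\log L)^C$.
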